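\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\cU{\mathcal{U}}
\def\cH{\mathcal{H}}

\begin{document}

\title{Universality of echo state networks with prescribed reservoirs and random input weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which reservoir matrices make an echo state network universal when the input weights and biases are random and only a linear readout is trained. The universality theorem of Li and Yang computes a special reservoir matrix from the random samples, and it does not give the echo state property. We show that the reservoir matrix need be neither designed nor random. For a non-polynomial Lipschitz activation, every deterministic sequence of matrices with enough long paths, multiplied by a small gain independent of the network size, gives contractive networks that uniformly approximate any given continuous causal time-invariant operator with high probability. Cycles, lattices, Hadamard matrices and dense symmetric matrices are covered. The path condition is also necessary, both for matrices with vanishing entries and for matrices whose nonzero entries stay away from zero. For one explicit reservoir we remove all growth and Lipschitz conditions: at every nonzero gain, the echo state property holds, and a continuous activation is almost surely universal if and only if it is not a polynomial.
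\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{cho} state networks \cite{JH,LJ} learn an input/output system by feeding the input into a fixed recurrent network and fitting a linear function of its state. Much of their appeal is that the recurrent connections seem to need little design. Dense and sparse random matrices are used, and so are simple cycles and delay lines \cite{RT} and fast structured transforms \cite{DORK}. In each case a matrix is chosen without reference to the task and is then rescaled by a tuned scalar.

An echo state network (ESN) with $n$ neurons is the system
\begin{equation}\label{esn}
\begin{cases}
s_t=\phi(Ws_{t-1}+Vu_t+b),\\
y_t=a\cdot s_t,
\end{cases}
\end{equation}
where $u_t\in[-1,1]^d$, $W\in\R^{n\times n}$, $V\in\R^{n\times d}$, $a,b\in\R^n$, and $\phi$ acts entrywise. These systems are universal if all weights may depend on the target \cite{GO18,GO21}. Gonon, Grigoryeva and Ortega \cite{GGO23} obtained $L^2$ approximation by ReLU networks with structured random weights. Li and Yang \cite{LY} proved uniform approximation with high probability for general activations, including all continuous non-polynomial ones of polynomial growth. Their matrix $W$ has low rank and imitates a shift register. It is computed from the same samples as $V$ and $b$, through a function that is in general known only to exist. They asked whether the sampling procedures used in practice are universal, and they expected the echo state property to require more regularity of $\phi$.

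In this paper, the entries of $V$ and $b$ are i.i.d., and $W=\gamma M_n$ for a \emph{prescribed} matrix $M_n$ and a scalar gain $\gamma$. Our main result, Theorem \ref{main}, proves universality together with the echo state property for Lipschitz activations, under a condition on the total squared weight of the paths of each length in $M_n$. The condition holds for all orthogonal matrices with vanishing entries, and for all strongly connected matrices of bounded norm whose nonzero entries stay away from zero. Corollary \ref{iff} shows that it is an exact criterion in a dense and in a sparse regime. Theorem \ref{lines} treats all continuous non-polynomial activations, using a reservoir made of delay lines. It has weaker hypotheses than the main theorem of \cite{LY}, and it adds the echo state property and an explicit sampling procedure that serves all targets at once.

The closest earlier results are \cite{GGO23,LY} and the theorem of Hart, Hook and Dawes \cite{HHD} on specially structured random networks. In all three, the form of $W$ is chosen as part of the proof. Cycle reservoirs are shown to be universal in \cite{LFT}, and randomly generated reservoirs in \cite{GGO24}, but with a polynomial or a neural network as the readout. With a prescribed matrix and a linear readout, the difficulty is feedback. Each random weight acts at all times and along many walks, and $W$ has no randomness that could average out the unwanted walks. We isolate one path at a time by integrating by parts in the biases, and we bound the other walks by a deterministic inequality. The price is that the gain in Theorem \ref{main} must be small in terms of the target and the accuracy, or else tend to zero slowly with $n$ (Remark \ref{gain}).

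\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\Z_-=\{0,-1,\dots\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or array and the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, with inner product $\langle\cdot,\cdot\rangle$, and $\|M\|_{\max}=\max_{j,l}|M_{jl}|$. The supremum norm of a function is $\|\cdot\|_\infty$. We set $U=[-1,1]^d$ and give $\cU=U^{\Z_-}$ the product topology, in which it is compact. The $j$-th row of $V$ is $v_j$, and $\xi\in\R^{n(d+1)}$ collects the parameters $\xi_j=(v_j,b_j)$. The entries of $\xi$ are always i.i.d. with law $\mu$. The size $n$ may run through any infinite set of integers.

\section{Continuous operators and echo states}

A causal time-invariant operator $U^\Z\to\R^\Z$ is determined by its output at time $0$, which is a functional on $\cU$. This correspondence preserves uniform distances, and the continuous (fading memory) operators correspond to $C(\cU)$ \cite{GO18}. We therefore take the target to be a functional $F\in C(\cU)$.

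\begin{definition}[Echo state property]
The system (\ref{esn}) has the echo state property if, for every $u\in\cU$, its state equation has exactly one bounded solution $(s_t)_{t\in\Z_-}$. We then write $s(u)=s_0$. The property is strict if there is also no unbounded solution.
\end{definition}

The strict version is the one in \cite{LY}. The two agree for bounded $\phi$. For unbounded $\phi$, even the contraction $s_t=\max\{s_{t-1}/2,0\}$ has unbounded solutions, and it is usual to discard them, as in \cite{GGO24}. The error of the network over all inputs and all times is $\|F-a\cdot s\|_\infty$.

\begin{proposition}\label{stab}
Let $\phi$ be $1$-Lipschitz and $\|W\|\le\gamma<1$. Then (\ref{esn}) has the echo state property, the distance between two trajectories with the same input shrinks by a factor $\gamma$ at each step, and
\begin{equation}\label{size}
\|s(u)\|\le\big(\sqrt n\,|\phi(0)|+\sqrt{d+1}\,\|\xi\|\big)/(1-\gamma).
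\end{equation}
If $\tilde s$ is defined by the same $W$, weights $\tilde V,\tilde b$ and a $1$-Lipschitz activation $\tilde\phi$, then
\begin{equation}\label{lip}
\|s(u)-\tilde s(\tilde u)\|\le\sum_{m\ge0}\gamma^m\Big(\|Vu_{-m}+b-\tilde V\tilde u_{-m}-\tilde b\|+\sqrt n\,\|\phi-\tilde\phi\|_\infty\Big).
\end{equation}
\end{proposition}

The short proof is in the appendix. By (\ref{lip}), the functional $a\cdot s$ is continuous.

\section{Universal approximation}

We first study the functions of one input vector that a random neuron produces on average. We then show that paths in the reservoir multiply such functions at successive times.

\subsection{Approximation by random neurons}

\begin{assumption}\label{pair}
The activation $\phi$ is $1$-Lipschitz. The law $\mu$ has finite variance and a bounded density $\rho$. There is a bounded open interval $I\ni0$ such that $\inf_I\rho>0$ and $\phi|_I$ is not a polynomial.
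\end{assumption}

The Lipschitz constant $1$ is only a normalization. For Gaussian $\mu$, every non-affine $1$-Lipschitz function qualifies. For ReLU and $\tanh$, any centered uniform law also qualifies. We set $\phi'=0$ where $\phi$ is not differentiable.

For $\theta\in C_c^\infty(\R^d\times I)$, define the bounded functions
\[
\chi=\theta/\rho(b),\qquad \psi=-\partial_b\theta/\rho(b),\qquad \zeta=\partial_b^2\theta/\rho(b)
\]
of $(v,b)$, all equal to zero for $b\notin I$. If $(v,b)\sim\mu^{d+1}$ and $g(v,b)$ is locally Lipschitz, integration by parts in $b$ gives
\begin{equation}\label{ibp}
\E[\zeta g]=\E[\psi\,\partial_bg],\qquad \E[\psi g]=\E[\chi\,\partial_bg].
\end{equation}
In particular, $\E\psi=\E\zeta=0$. We define the continuous function
\[
f_\theta(x)=\E[\psi\,\phi'(v\cdot x+b)]=\E[\zeta\,\phi(v\cdot x+b)],\qquad x\in U.
\]
The next lemma uses the smoothing argument of Leshno et al. \cite{LLPS}.

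\begin{lemma}\label{dense}
Under Assumption \ref{pair}, the functions $f_\theta$ form a dense subspace of $C(U)$.
\end{lemma}

\begin{proof}
Let $\nu$ be a signed measure on $U$ that annihilates every $f_\theta$. For $\beta\in C_c^\infty(I)$, the function $g_\beta(y)=\int\beta''(b)\phi(y+b)\,db$ is smooth. Taking $\theta=\alpha(v)\beta(b)$ with $\alpha$ arbitrary shows that $\int g_\beta(v\cdot x)\,d\nu(x)=0$ for all $v\in I^d$. Differentiating at $v=0$ gives $g_\beta^{(r)}(0)\int P\,d\nu=0$ for every monomial $P$ of degree $r$. Now $g_\beta^{(r)}(0)=(-1)^r\int\beta^{(r+2)}\phi$, which is nonzero for some $\beta$ because $\phi|_I$ is not a polynomial. So all moments of $\nu$ vanish, and $\nu=0$.
\end{proof}

We also need a weak form of concentration that holds for any law with finite variance.

\begin{lemma}\label{var}
Let $\mu$ have finite variance and let $\sigma>0$. There is $L_\sigma<\infty$, depending only on $\mu$ and $\sigma$, with the following property. If $x\sim\mu^q$ and $S$ is a vector-valued $C^1$ map on $\R^q$ with $\|\nabla S\|\le K$ and $\|\nabla S\|_F\le K'$, then
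\[
\big(\E\|S(x)-\E S(x)\|^2\big)^{1/2}\le K\sigma\sqrt q+L_\sigma K'.
\]
The same bound holds with $K'=K$ for every real-valued $K$-Lipschitz function $S$.
\end{lemma}

\begin{proof}
Write $x_j=Q(g_j)$ with independent standard Gaussian $g_j$. Choose a smooth Lipschitz function $Q_\sigma$ with $\E|Q(g_1)-Q_\sigma(g_1)|^2\le\sigma^2$, and let $L_\sigma$ be its Lipschitz constant. Replacing $Q$ by $Q_\sigma$ changes $S$ by at most $K\sigma\sqrt q$ in $L^2$. Then apply the Gaussian Poincar\'e inequality $\operatorname{Var}h(g)\le\E\|\nabla h(g)\|^2$ \cite[Theorem 3.20]{BLM} to each coordinate. The last claim follows by mollification.
\end{proof}

\subsection{Universality for prescribed reservoir matrices}

The graph of $M\in\R^{n\times n}$ has an edge $j\to l$ when $M_{jl}\ne0$. The weight of $i=(i_0,\dots,i_k)\in[n]^{k+1}$ is
\[
w_M(i)=M_{i_0i_1}M_{i_1i_2}\cdots M_{i_{k-1}i_k}.
\]
We call $i$ \emph{simple} if its entries are distinct. We call it a \emph{geodesic} if it is a shortest directed path from $i_0$ to $i_k$. Put
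\[
P_k(M)=\frac1n\sum_{i\in[n]^{k+1}}w_M(i)^2,\qquad G_k(M)=\frac1n\sum_{i\text{ geodesic}}w_M(i)^2 .
\]
If $\|M\|\le1$, every row has norm at most $1$, so $G_k\le P_k\le1$. Moreover,
\begin{equation}\label{repeat}
\sum_{i\text{ not simple}}w_M(i)^2\le k^2\|M\|_{\max}^2\,n .
\end{equation}
To see this, fix one of the at most $k^2$ pairs $r<r'$ and impose $i_{r'}=i_r$. Bound the factor $M_{i_{r'-1}i_{r'}}^2$ by $\|M\|_{\max}^2$, and sum over the free indices from last to first.

\begin{assumption}\label{paths}
The deterministic matrices $M_n\in\R^{n\times n}$ satisfy $\|M_n\|\le1$, and for every $k\ge1$ at least one of the following holds.
\begin{itemize}
\item[(S)] $\liminf_nG_k(M_n)>0$.
\item[(D)] There are matrices $N_n$, obtained from $M_n$ by replacing some (possibly none) of its entries by zero, such that $\|N_n\|\le1$, $\|N_n\|_{\max}\to0$ and $\liminf_nP_k(N_n)>0$.
\end{itemize}
\end{assumption}

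Condition (S) is meant for sparse matrices and (D) for dense ones. Self-loops, symmetry and relations such as $M_n^2=\mathrm{Id}$ are all allowed.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{pair} and \ref{paths} hold. For every $F\in C(\cU)$ and $\epsilon>0$ there is $\gamma_0\in(0,1)$ with the following property. For each $\gamma\in(0,\gamma_0]$, the network (\ref{esn}) with $W=\gamma M_n$ has the echo state property, and there is $B<\infty$ such that
\begin{equation}\label{goal}
\lim_{n\to\infty}\mathbb P\Big(\min_{\|a\|\le B/\sqrt n}\|F-a\cdot s\|_\infty\le\epsilon\Big)=1 .
\end{equation}
The numbers $\gamma_0$ and $B$ depend on $(M_n)$ only through a positive lower bound for the lower limit in (S) or (D), for one value $k=k(F,\epsilon)$.
\end{theorem}

The bound on $a$ is the natural size of a readout that averages over $n$ neurons. The proof uses two deterministic lemmas, both proved in the appendix. For a smooth map $x:\R^n\to\R^n$, let $\nabla^rx$ be the $n\times n^r$ matrix of its partial derivatives of order $r$. We call a family of such maps \emph{tame} if, for each $r\ge1$, the norm $\|\nabla^rx\|$ is bounded uniformly over the family and over $\R^n$. The dimension $n$ may vary within the family.

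\begin{lemma}\label{tame}
Let $g\in C^\infty(\R)$ have bounded derivatives of every order $r\ge1$. Applying $g$ entrywise to a tame family gives a tame family.
\end{lemma}

The second lemma says that a path with small weights is almost orthogonal to any walk that does not meet its vertices one at a time and in the right order.

\begin{lemma}\label{overlap}
Let $k,m\ge1$, $\|M\|,\|N\|\le1$ and $\|N\|_{\max}\le\eta$. Let $\pi:\{0,\dots,k\}\to\{0,\dots,m\}$ satisfy $\pi(0)=0$ and $\pi(k)=m$, and suppose that $\pi$ is not strictly increasing. For $0\le l\le m$, put $S_l=\{1\le r<k:\pi(r)=l\}$ and $i_{S_l}=(i_r)_{r\in S_l}$. Let $H_l(j;i_{S_l})$ be a real array with $\sum_{i_{S_l}}H_l(j;i_{S_l})^2\le1$ for each $j\in[n]$; for empty $S_l$ this means $|H_l(j)|\le1$. Define
\[
T(i)=\sum_{\substack{j\in[n]^{m+1}\\ j_0=i_0,\ j_m=i_k}}w_M(j)\prod_{l=0}^mH_l(j_l;i_{S_l}).
\]
Then, for all $x_0,\dots,x_k\in[-1,1]^n$,
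\[
\Big|\sum_{i\text{ simple}}w_N(i)\,T(i)\prod_{r=0}^kx_r(i_r)\Big|\le(k+1)\eta n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
The echo state property follows from Proposition \ref{stab}. We prove (\ref{goal}) in five steps, writing $M,N$ for $M_n,N_n$ and assuming $\gamma\le1/4$.

\textbf{Step 1}: Choose a test vector.

By the Stone--Weierstrass theorem and Lemma \ref{dense}, there is $k=k(F,\epsilon)\ge1$ such that $F$ is within $\epsilon/4$ of a finite sum of products
\begin{equation}\label{prod}
f(u)=\prod_{r=0}^kf_{\theta_r}(u_{-r}).
\end{equation}
Fix one such product until Step 5, and let $\chi_r,\psi_r,\zeta_r$ be the functions attached to $\theta_r$. Constants $C$ depend only on $\phi,\mu,d,k$ and the $\theta_r$. Constants $C_\gamma$ may also depend on $\gamma$.

If (S) holds for this $k$, let $c(i)=w_M(i)$ for geodesics $i$, and put $\eta=0$. If (D) holds, let $c(i)=w_N(i)$ for simple $i$, and put $\eta=\|N\|_{\max}$. Set $c(i)=0$ for all other $i\in[n]^{k+1}$. In both cases $c$ is supported on simple tuples, $\eta\to0$, and
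\[
\lambda:=\frac1n\sum_ic(i)w_M(i)=\frac1n\sum_ic(i)^2\in[\kappa,1]
\]
for large $n$. Here $\kappa>0$ is half of a lower bound for the lower limit in Assumption \ref{paths}, and (\ref{repeat}) is used in case (D).

Define a random vector $A$ and a random matrix $R$ by
\[
A_j=\sum_{i:\,i_0=j}c(i)\,\zeta_k(\xi_{i_k})\prod_{r=0}^{k-1}\psi_r(\xi_{i_r}),\qquad
R_{jl}=\sum_{i:\,i_0=j,\ i_k=l}c(i)\prod_{r=0}^{k}\psi_r(\xi_{i_r}).
\]
The random factors of each term are independent, bounded and centered. Hence two terms with different index sets are orthogonal. At most $(k+1)!$ tuples share an index set, so
\begin{equation}\label{second}
\E\|A\|^2\le Cn,\qquad \E\|R\|_F^2\le Cn .
\end{equation}
Steps 2--4 will show that
\begin{equation}\label{key}
\sup_{u\in\cU}\Big|\frac1n\E[A\cdot s(u)]-\gamma^k\lambda f(u)\Big|\le\gamma^k\omega(\gamma)+C_\gamma\eta,
\end{equation}
where $\omega$ does not depend on $n$ or $M$, and $\omega(\gamma)\to0$ as $\gamma\to0$.

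\textbf{Step 2}: Expand into walks.

Fix $u$. Let $\tilde\phi$ be a standard mollification of $\phi$ at scale $\gamma^{k+1}$. It is $1$-Lipschitz, it satisfies $\|\tilde\phi-\phi\|_\infty\le\gamma^{k+1}$, and its derivatives of order $r\ge1$ are bounded. Start the network with activation $\tilde\phi$ from the zero state at time $-k-1$. Its pre-activations are
\[
z_k=Vu_{-k}+b,\qquad z_l=\gamma M\tilde\phi(z_{l+1})+Vu_{-l}+b\quad(0\le l<k).
\]
By Proposition \ref{stab},
\begin{equation}\label{trunc}
\|\tilde\phi(z_l)\|\le C(\sqrt n+\|\xi\|),\qquad \|s(u)-\tilde\phi(z_0)\|\le C\gamma^{k+1}(\sqrt n+\|\xi\|).
\end{equation}
With $D_l=\operatorname{diag}\tilde\phi'(z_l)$, the chain rule gives
\[
\frac{\partial\tilde\phi(z_0)}{\partial b}=\sum_{m=0}^k\gamma^mJ_m,\qquad J_m=D_0MD_1\cdots MD_m .
\]
In each term of $\E[A\cdot\tilde\phi(z_0)]$, apply the first identity of (\ref{ibp}) to the variable $\xi_{i_k}$. Together with (\ref{second}) and (\ref{trunc}), this yields
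\begin{equation}\label{expand}
\Big|\E[A\cdot s(u)]-\sum_{m=0}^k\gamma^m\E\langle R,J_m\rangle\Big|\le C\gamma^{k+1}n .
\end{equation}

\textbf{Step 3}: Remove the walks of length $m<k$.

The matrix $J_0$ is diagonal and $R$ has zero diagonal, so $\langle R,J_0\rangle=0$. Let $1\le m<k$. In case (S), $(J_m)_{i_0i_k}=0$ for every geodesic $i$, so $\langle R,J_m\rangle=0$ again.

In case (D), apply the second identity of (\ref{ibp}) to $\xi_{i_1},\dots,\xi_{i_{k-1}}$:
\[
\E\langle R,J_m\rangle=\E\sum_{i\text{ simple}}w_N(i)\,\psi_0(\xi_{i_0})\psi_k(\xi_{i_k})\prod_{r=1}^{k-1}\chi_r(\xi_{i_r})\cdot\frac{\partial^{k-1}(J_m)_{i_0i_k}}{\partial b_{i_1}\cdots\partial b_{i_{k-1}}} .
\]
By the Leibniz rule, the derivative is a sum over maps $\pi:\{1,\dots,k-1\}\to\{0,\dots,m\}$, where $\partial/\partial b_{i_r}$ acts on $D_{\pi(r)}$. The term indexed by $\pi$ has the form of $T(i)$ in Lemma \ref{overlap}, with
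\[
H_l(j;i_{S_l})=\Big(\prod_{r\in S_l}\frac{\partial}{\partial b_{i_r}}\Big)\tilde\phi'(z_{l,j}).
\]
Tameness is preserved by sums and by left multiplication with matrices of norm at most $1$. So, for fixed $\gamma$, Lemma \ref{tame} and downward induction on $l$ show that the maps $b\mapsto z_l$ and $b\mapsto\tilde\phi'(z_l)$ are tame, uniformly in $n,M,V,u$. The norm of a row is at most the operator norm, and $|\tilde\phi'|\le1$. Hence $\sum_{i_{S_l}}H_l(j;i_{S_l})^2\le C_\gamma$.

Extend $\pi$ by $\pi(0)=0$ and $\pi(k)=m$. Since $m<k$, it is not strictly increasing. Lemma \ref{overlap}, applied for each value of $\xi$ after dividing by constants, gives
\begin{equation}\label{short}
|\E\langle R,J_m\rangle|\le C_\gamma\eta n\qquad(m<k).
\end{equation}

\textbf{Step 4}: Evaluate the walks of length $k$.

Put $\bar z_l=Vu_{-l}+b$, $\bar D_l=\operatorname{diag}\phi'(\bar z_l)$ and $\bar J=\bar D_0M\bar D_1\cdots M\bar D_k$. For a random vector $Z$, write $\|Z\|_*=(\E\|Z\|^2/n)^{1/2}$. We first show that
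\begin{equation}\label{freeze}
\|\tilde\phi'(z_l)-\phi'(\bar z_l)\|_*\le\omega_0(\gamma),
\end{equation}
where $\omega_0(\gamma)\to0$ as $\gamma\to0$ and $\omega_0$ does not depend on $n,M,u$.

By (\ref{trunc}), $\|z_l-\bar z_l\|_*\le C\gamma$ and $\|z_l\|_*+\|\bar z_l\|_*\le C$. Also $\|\partial z_l/\partial b-\mathrm{Id}\|\le\gamma/(1-\gamma)\le1/3$, so $\partial z_{l,j}/\partial b_j\ge2/3$. Conditioning on all variables except $b_j$ shows that $z_{l,j}$ has a density bounded by $2\|\rho\|_\infty$. The same is true of $\bar z_{l,j}$.

Given $\sigma>0$, choose a Lipschitz function $h:\R\to[-1,1]$ within $\sigma$ of $\phi'$ in $L^2(-1/\sigma,1/\sigma)$. For small $\gamma$, it is within $2\sigma$ of $\tilde\phi'$ in that space. Use the density bound inside this interval and Chebyshev's inequality outside it. This gives
\[
\|(\tilde\phi'-h)(z_l)\|_*+\|h(z_l)-h(\bar z_l)\|_*+\|(h-\phi')(\bar z_l)\|_*\le C\sigma+C\operatorname{Lip}(h)\gamma .
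\]
Letting $\gamma\to0$ and then $\sigma\to0$ proves (\ref{freeze}). Since $\|J_k-\bar J\|_F\le\sum_l\|D_l-\bar D_l\|_F$, we obtain from (\ref{second}) that
\begin{equation}\label{replace}
|\E\langle R,J_k-\bar J\rangle|\le C\omega_0(\gamma)n .
\end{equation}

Next,
\[
\E\langle R,\bar J\rangle=\sum_ic(i)\sum_{j:\,j_0=i_0,\ j_k=i_k}w_M(j)\;\E\prod_{r=0}^k\psi_r(\xi_{i_r})\,\phi'(v_{j_r}\cdot u_{-r}+b_{j_r}).
\]
Because the $\psi_r$ are centered, the expectation vanishes unless every $i_r$ occurs in $j$. As $i$ is simple, this means $j_{\pi(r)}=i_r$ for a permutation $\pi$ fixing $0$ and $k$. The expectation is then $\prod_rf_{\theta_r}(u_{-\pi(r)})$, which is bounded and does not depend on $i$.

The identity permutation contributes $n\lambda f(u)$. In case (S) no other permutation contributes: if $w_M(j)\ne0$, then $i_r$ is reached from $i_0$ in $\pi(r)$ steps, so $\pi(r)\ge r$ for all $r$. In case (D), every other permutation contributes at most $C\eta n$ in absolute value. This is Lemma \ref{overlap} with $m=k$, $H_0=H_k=1$ and $H_l(j;i)=\mathbf 1\{j=i\}$ for $0<l<k$. Thus
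\[
|\E\langle R,\bar J\rangle-n\lambda f(u)|\le C\eta n .
\]
Together with (\ref{expand}), (\ref{short}) and (\ref{replace}), this proves (\ref{key}) with $\omega(\gamma)=C(\gamma+\omega_0(\gamma))$.

\textbf{Step 5}: Find a readout for the sampled network.

Let $\bar A$ be the sum of the vectors $A/(\gamma^k\lambda)$ over the finitely many products (\ref{prod}). Choose $\gamma_0\le1/4$ so that the corresponding values $\omega(\gamma)$ add up to at most $\kappa\epsilon/8$ whenever $\gamma\le\gamma_0$. Fix such a $\gamma$. By (\ref{second}) and (\ref{key}), there is $B$ such that, for all large $n$,
\begin{equation}\label{mean}
\sup_{u\in\cU}\Big|F(u)-\frac1n\E[\bar A\cdot s(u)]\Big|\le\frac\epsilon2,\qquad \E\|\bar A\|^2\le B^2n .
\end{equation}

By the law of large numbers, $\|\xi\|\le C\sqrt n$ with probability tending to one. On this event, (\ref{lip}) shows that every $a$ with $\|a\|\le B/\sqrt n$ satisfies
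\[
|a\cdot s(u)-a\cdot s(u')|\le CB\sum_{m\ge0}4^{-m}\|u_{-m}-u'_{-m}\| .
\]
The sum is a metric for the compact space $\cU$. So there is a finite set $\cU_0\subset\cU$, independent of $n$, such that on this event an error of at most $3\epsilon/4$ on $\cU_0$ implies an error of at most $\epsilon$ on $\cU$.

Let
\[
\Delta=\max_{u,u'\in\cU_0}\frac1n\big|s(u)\cdot s(u')-\E[s(u)\cdot s(u')]\big| .
\]
By Proposition \ref{stab}, the variables $\|s(u)\pm s(u')\|/\sqrt n$ are bounded in $L^2$ and are $C/\sqrt n$-Lipschitz functions of $\xi$. By Lemma \ref{var}, their standard deviations are at most $C\sigma+CL_\sigma/\sqrt n$ for every $\sigma>0$, and so tend to zero. Their squares therefore differ from their means by $o(1)$ in $L^1$. By polarization, $\Delta\to0$ in probability.

For $\nu\in\R^{\cU_0}$ with $\sum_u|\nu_u|\le1$, put $Y_\nu=\|\sum_u\nu_us(u)\|/\sqrt n$. Then $|Y_\nu^2-\E Y_\nu^2|\le\Delta$. By (\ref{mean}) and the Cauchy--Schwarz inequality,
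\[
\sum_u\nu_uF(u)\le\frac\epsilon2+B(\E Y_\nu^2)^{1/2}\le\frac\epsilon2+BY_\nu+B\sqrt\Delta .
\]
The minimax theorem now gives
\[
\min_{\|a\|\le B/\sqrt n}\ \max_{u\in\cU_0}|F(u)-a\cdot s(u)|=\max_\nu\Big(\sum_u\nu_uF(u)-BY_\nu\Big)\le\frac\epsilon2+B\sqrt\Delta .
\]
The right side is at most $3\epsilon/4$ with probability tending to one, which proves (\ref{goal}).
\end{proof}

Assumption \ref{paths} is easy to check for the usual reservoirs.

\begin{corollary}\label{examples}
Suppose that Assumption \ref{pair} holds, $\|M_n\|\le1$ and $c>0$. The conclusion of Theorem \ref{main} holds in each of the following cases.
\begin{itemize}
\item[(1)] Every row of $M_n$ has norm at least $c$, and $\|M_n\|_{\max}\to0$.
\item[(2)] Every nonzero entry of $M_n$ has modulus at least $c$, and the graph of $M_n$ is strongly connected.
\end{itemize}
\end{corollary}

\begin{proof}
In case (1), $P_k(M_n)\ge c^{2k}$, so (D) holds with $N_n=M_n$. In case (2), each row has at most $c^{-2}$ nonzero entries, so a vertex reaches a bounded number of vertices in fewer than $k$ steps. For large $n$, every vertex therefore starts a geodesic of length $k$, and $G_k(M_n)\ge c^{2k}$.
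\end{proof}

Case (2) contains the simple cycle and the normalized adjacency matrices of lattices and of all connected graphs of bounded degree, with arbitrary signs. Case (1) contains the Walsh--Hadamard and discrete cosine matrices.

Random matrices independent of $\xi$ are handled by conditioning. For example, let $X_n$ be the $n\times n$ corner of an infinite array of i.i.d. centered sub-Gaussian variables of variance one, or of a symmetric array with such entries on and above the diagonal. Almost surely, $\|X_n\|/\sqrt n\to2$ \cite[Chapter 5]{BS}. Standard tail bounds then show that $M_n=X_n/(3\sqrt n)$ almost surely satisfies (1) with $c=1/4$ for all large $n$.

\begin{remark}\label{gain}
The gain can be chosen without knowing the target. Let $(F_j)$ be dense in $C(\cU)$. For each $l$, choose a gain $\gamma^{(l)}\le1/l$ that is admissible for $F_1,\dots,F_l$ at accuracy $1/l$. Choose $n_l>n_{l-1}$ beyond which the total failure probability for these targets is at most $1/l$. Put $\gamma_n=\gamma^{(l)}$ for $n_l\le n<n_{l+1}$. With $W=\gamma_nM_n$, we then have $\inf_a\|F-a\cdot s\|_\infty\to0$ in probability for every $F\in C(\cU)$.

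Some restriction on the gain beyond contractivity is unavoidable under our assumptions. Let $\phi(x)=L+\max\{x,0\}$ with $L$ large, let $\mu$ be uniform on $[-1,1]$, and let $M_n$ be the cyclic shift. If $(d+1)/L\le\gamma<1$, all pre-activations are non-negative, so $s(u)$ is affine in $u$.
\end{remark}

\subsection{Universality for all continuous activations}

Without a Lipschitz bound, a small gain no longer gives a contraction. We obtain uniqueness from nilpotency instead, as Gonon and Ortega did for target-dependent weights \cite{GO21}. Split the positive integers into consecutive blocks of lengths $1,2,3,\dots$. Let $W_{j,j-1}=w_j$ if $j-1$ and $j$ lie in the same block, and let all other entries of $W$ be zero. The network of size $n$ consists of the first $n$ neurons of this family of delay lines.

\begin{theorem}\label{lines}
Let $\phi$ be continuous, and assume one of the following.
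\begin{itemize}
\item[(a)] The function $\phi$ is not a polynomial, $\mu$ has full support, and all $w_j$ equal a fixed number $\gamma\ne0$.
\item[(b)] The $w_j$ are i.i.d. with law $\mu$ and independent of $\xi$, and the functions $(y,x)\mapsto\phi(wy+v\cdot x+b)$ with $(w,v,b)\in(\operatorname{supp}\mu)^{d+2}$ span a dense subspace of $C(K)$ for every compact $K\subset\R^{d+1}$.
\end{itemize}
Then all these networks have the strict echo state property, and almost surely
\[
\lim_{n\to\infty}\ \inf_{a\in\R^n}\|F-a\cdot s\|_\infty=0\qquad\text{for all }F\in C(\cU).
\]
\end{theorem}

The density hypothesis in (b) follows from the first half of \cite[Assumption III.8]{LY}, since samples from $\mu$ lie in its support. So every pair $(\phi,\mu)$ covered by \cite{LY} with continuous $\phi$ is covered here. The condition on $\phi$ in (a) cannot be weakened. If $\phi$ is a polynomial and the earlier inputs are fixed, the output of (\ref{esn}) is a polynomial of degree at most $\deg\phi$ in $u_0$, whatever the weights are.

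We use Schwartz's theorem \cite{Sch}: every translation-invariant subspace of $C(\R;\C)$ that is closed under locally uniform convergence is the closed span of the functions $x^re^{\alpha x}$, $\alpha\in\C$, that it contains. Its use for feed-forward networks is described in \cite{Pin}. The observation that random parameters eventually come close to any desired ones is used in \cite{HHD}.

\begin{proof}
Write $u^-=(\dots,u_{-2},u_{-1})$. In any solution, the state of the $k$-th neuron of a block is given recursively by
\[
h_0=0,\qquad h_k(u)=\phi\big(wh_{k-1}(u^-)+v\cdot u_0+b\big),
\]
where $(w,v,b)$ are the parameters of that neuron. These formulas also define a bounded solution, so the strict echo state property holds.

Let $\cH_0=\{0\}$, and let $\cH_k\subset C(U^k)$ be the set of all $h_k$ whose parameters lie in the support of their law. The function $h_k$ depends continuously on its parameters, and infinitely many independent blocks have length at least $k$. Hence, almost surely, the realized functions are dense in $\cH_k$ for every $k$. Functionals of finitely many inputs are dense in $C(\cU)$. It therefore suffices to prove that the closed span $E_k$ of $\cH_k$ is $C(U^k)$.

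In case (b), $E_1=C(U)$, and $E_k$ contains $h(u^-)f(u_0)$ for all $h\in\cH_{k-1}$ and $f\in C(U)$. Induction and the Stone--Weierstrass theorem finish this case.

In case (a), we use complex spans and take real parts at the end. For $g\in C(\R;\C)$, let $X(g)$ be the closed span of the translates of $g$. Let $E_k(g)$ be the closed span of
\[
g\big(\gamma h(u^-)+v\cdot u_0+b\big),\qquad h\in\cH_{k-1},\ (v,b)\in\R^{d+1}.
\]
Then $E_k=E_k(\phi)$, and $E_k(g_1)\subset E_k(g)$ whenever $g_1\in X(g)$.

Suppose first that $X(\phi)=C(\R;\C)$. Then $E_k$ contains $(\gamma h(u^-)+v\cdot u_0)^r$ for all $r\ge0$ and all $v$. In particular $E_1$ contains all polynomials. Taking the part of degree $r-1$ in $v$ shows that $E_k$ contains $h(u^-)$ times every polynomial in $u_0$. We conclude as in (b).

Suppose now that $X(\phi)\ne C(\R;\C)$. We claim that $e^{\alpha\phi}$ is not a polynomial for any complex $\alpha\ne0$. If it were a polynomial $P$, then $P$ would have no real zero, $\phi$ would be smooth, and $\phi''=(P'/P)'/\alpha$ would be integrable. By the Hahn--Banach theorem, there is a nonzero compactly supported measure $\nu$ with $\nu*\phi=0$, and hence $\hat\nu\,\widehat{\phi''}=0$. The entire function $\hat\nu$ has isolated zeros, so $\phi''=0$. This contradicts (a).

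We prove by induction on $k$ that $E_k(g)=C(U^k;\C)$ for \emph{every} continuous non-polynomial $g$. The space $X(g)$ contains some $x^re^{\alpha x}$ with $\alpha\ne0$. Otherwise, by Schwartz's theorem, it would be spanned by monomials. Their degrees would be unbounded, as $g$ is not a polynomial, so by translation invariance $X(g)$ would contain all polynomials and hence all continuous functions, a contradiction. Combining translates of $x^re^{\alpha x}$ gives $e^{\alpha x}\in X(g)$. Thus $E_k(g)$ contains all products
\[
e^{\alpha\gamma h(u^-)}\,e^{\alpha v\cdot u_0},\qquad h\in\cH_{k-1},\ v\in\R^d .
\]
The second factors span a dense subspace of $C(U;\C)$, because their derivatives at $v=0$ give all monomials. This settles $k=1$. For $k\ge2$, the closed span of the first factors is $E_{k-1}(e^{\alpha\gamma\phi})$. By the claim and the induction hypothesis, it equals $C(U^{k-1};\C)$. The products therefore span a dense subspace of $C(U^k;\C)$. Taking $g=\phi$ completes the proof.
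\end{proof}

\section{Necessary conditions on the reservoir matrix}

We return to the setting of Theorem \ref{main} and show that long paths are needed. Given $\phi$ and $\mu$, we call $(M_n)$ \emph{universal in dimension $d$} if, for all $F\in C(\cU)$ and $\epsilon>0$, (\ref{goal}) holds with $W=\gamma M_n$ for some $\gamma\in(0,1)$ and some $B<\infty$. The bound on the readout is part of this definition.

\begin{theorem}\label{nec}
Let $\phi$ be $1$-Lipschitz, let $\mu$ have finite variance, and let $\|M_n\|\le1$ and $k\ge1$.
\begin{itemize}
\item[(1)] If $\mu$ is symmetric and $\liminf_nP_k(M_n)=0$, then $(M_n)$ is not universal in any dimension.
\item[(2)] If all nonzero entries of the $M_n$ have modulus at least $c>0$ and $\liminf_nG_k(M_n)=0$, then $(M_n)$ is not universal in any dimension $d>\sum_{l=0}^{k-1}c^{-2l}$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\gamma$ and $B$, pass to a subsequence along which the lower limit is attained, and write $M=M_n$.

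(1) Let $L_r$ denote any product of $r$ copies of $M$ alternating with diagonal matrices of norm at most $1$. We first show that $\|L_k\|_F=o(\sqrt n)$, uniformly in the diagonal matrices.

Put $p_0(j)=1$ and $p_r(j)=\sum_lM_{jl}^2p_{r-1}(l)$, so that $\sum_jp_k(j)=nP_k(M)$. For $t>0$, let $\Pi_r$ be the coordinate projection onto $\{j:p_r(j)\ge t^r\}$. Then $\Pi_0=\mathrm{Id}$. If $p_r(j)<t^r$, the sum of $M_{jl}^2$ over those $l$ with $p_{r-1}(l)\ge t^{r-1}$ is less than $t$. Hence $\|(\mathrm{Id}-\Pi_r)M\Pi_{r-1}\|_F\le\sqrt{tn}$. The projections commute with diagonal matrices, so induction gives $\|(\mathrm{Id}-\Pi_r)L_r\|_F\le r\sqrt{tn}$. The rank of $\Pi_k$ is at most $nP_k(M)/t^k$, and therefore
\[
\|L_k\|_F/\sqrt n\le k\sqrt t+\big(P_k(M)/t^k\big)^{1/2}.
\]
Letting $n\to\infty$ and then $t\to0$ gives the claim.

Let $u_{-k}$ be the first basis vector, and let $u_t=0$ at all other times. Given $b$, we have $s(\pm u)=S(\pm x)$, where $x$ is the first column of $V$ and the map $S$ does not depend on $V$. If $\phi$ is smooth, then $\nabla S$ has the form $\gamma^kL_k$. Since $\mu$ is symmetric, $S(x)$ and $S(-x)$ have the same conditional mean. Lemma \ref{var} gives, for every $\sigma>0$,
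\[
\big(\E\|s(u)-s(-u)\|^2\big)^{1/2}\le2\sigma\sqrt n+L_\sigma\,o(\sqrt n).
\]
This bound is uniform in $\phi$, so it extends to non-smooth $\phi$ by mollification and (\ref{lip}). Thus $a\cdot(s(u)-s(-u))\to0$ in probability, uniformly over $\|a\|\le B/\sqrt n$. The functional that returns the first coordinate of the input at time $-k$ takes the values $\pm1$ at $\pm u$. For this target, (\ref{goal}) fails for every $\epsilon<1$.

(2) Let $O_n$ be the set of vertices that start a geodesic of length $k$. Then $|O_n|\le c^{-2k}nG_k(M)=o(n)$. We have
\begin{equation}\label{few}
\sup_u\|s(u)|_{O_n}\|/\sqrt n\to0\quad\text{in probability}.
\end{equation}
Indeed, clip the entries of $\xi$ to $[-L,L]$ and start the network from zero at time $-L$. The absolute row sums of $M$ are at most $1/c$, so the resulting state has entries bounded independently of $n$ and $u$. By Proposition \ref{stab}, the supremum over $u$ of its distance from $s(u)$ has expectation at most $\delta_L\sqrt n$, where $\delta_L\to0$ as $L\to\infty$. This gives (\ref{few}).

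A vertex $j\notin O_n$ reaches fewer than $d$ vertices $l$, itself included. Choose a unit vector $e\in\R^d$ orthogonal to all their input weights $v_l$. Then $s_j(u)$ does not change when any one $u_t$ is moved in the direction $e$.

Consider inputs that vanish before time $1-d$, and identify them with $d\times d$ matrices $X$ with columns $u_0,\dots,u_{1-d}$. Let $\Omega=\det(\partial/\partial X_{qr})$ be Cayley's operator. Fix a smooth probability density $\beta$ supported in $(-1,1)^{d\times d}$, and put $\ell(f)=\int f\,\Omega\beta\,dX$. An orthogonal change of basis in $\R^d$ changes $\Omega$ at most by a sign. In a basis containing $e$, every term of $\Omega$ differentiates one column in the direction $e$. Hence $\ell(s_j)=0$ for $j\notin O_n$.

By (\ref{few}), $\ell(a\cdot s)\to0$ in probability, uniformly over $\|a\|\le B/\sqrt n$. On the other hand, $F=X_{11}\cdots X_{dd}$ satisfies $\Omega F=1$, so $|\ell(F)|=1$. For this target, (\ref{goal}) fails for every $\epsilon<1/\|\Omega\beta\|_{L^1}$.
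\end{proof}

Theorems \ref{main} and \ref{nec} together give two exact criteria.

\begin{corollary}\label{iff}
Suppose that Assumption \ref{pair} holds and $\|M_n\|\le1$.
\begin{itemize}
\item[(1)] Let $\mu$ be symmetric and $\|M_n\|_{\max}\to0$. Then $(M_n)$ is universal in a given dimension if and only if $\liminf_nP_k(M_n)>0$ for all $k$.
\item[(2)] Let the nonzero entries of the $M_n$ be bounded away from zero. Then $(M_n)$ is universal in every dimension if and only if $\liminf_nG_k(M_n)>0$ for all $k$.
\end{itemize}
\end{corollary}

\begin{remark}
Once $\|M_n\|\le1$ is known, these criteria depend only on the moduli of the entries. Note also that $P_1(M)\le\operatorname{rank}(M)/n$. So for symmetric $\mu$, no prescribed sequence of rank $o(n)$ is universal in the above sense. The low-rank matrices of \cite{LY} fall outside this statement because they depend on the input weights.
\end{remark}

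\section{Conclusions}

Random input weights and biases are enough to make an echo state network universal, provided that the reservoir matrix has enough long paths and is suitably scaled. In a dense and in a sparse regime, the path condition is also necessary. For delay lines, universality and the strict echo state property hold at every nonzero gain and for every continuous non-polynomial activation.

Three questions are not settled here. We do not know whether $\gamma_0$ in Theorem \ref{main} can be chosen independently of $F$ and $\epsilon$ for every admissible sequence of matrices. We give no rate of approximation in $n$. Finally, some matrices lie between the two regimes, such as those with exponentially decaying entries and no zeros, and a criterion for all matrices remains to be found.

\appendix

\section*{Proof of Proposition \ref{stab}}

For fixed input, one step of (\ref{esn}) is a $\gamma$-contraction of $\R^n$. Hence the map $(s_t)\mapsto(\phi(Ws_{t-1}+Vu_t+b))$ is a $\gamma$-contraction of the space of bounded sequences, and it has a unique fixed point. This fixed point satisfies
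\begin{align*}
\|s_t\|&\le\gamma\|s_{t-1}\|+\sqrt n\,|\phi(0)|+\sqrt{d+1}\,\|\xi\|,\\
\|s_t-\tilde s_t\|&\le\gamma\|s_{t-1}-\tilde s_{t-1}\|+\|Vu_t+b-\tilde V\tilde u_t-\tilde b\|+\sqrt n\,\|\phi-\tilde\phi\|_\infty .
\end{align*}
Iterating these inequalities gives (\ref{size}) and (\ref{lip}). \qed

\section*{Proof of Lemma \ref{tame}}

For matrices $Y,Z$ with $n$ rows, let $Y\bullet Z$ be the matrix whose $j$-th row is the tensor product of their $j$-th rows. It is a submatrix of $Y\otimes Z$, so $\|Y\bullet Z\|\le\|Y\|\|Z\|$. By Fa\`a di Bruno's formula, $\nabla^r(g(x))$ is a sum over the partitions of $[r]$. Up to a permutation of columns, a partition with block sizes $r_1,\dots,r_q$ contributes
\[
\operatorname{diag}\big(g^{(q)}(x)\big)\,\big(\nabla^{r_1}x\bullet\cdots\bullet\nabla^{r_q}x\big).
\]
The norm of this matrix is at most $\|g^{(q)}\|_\infty\prod_l\|\nabla^{r_l}x\|$, which is uniformly bounded. \qed

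\section*{Proof of Lemma \ref{overlap}}

We follow Mingo and Speicher \cite{MS} in reading a sum over a graph of matrices as a composition of contractions. The additional point is to order the factors so that one entry of $N$ acts as a pointwise multiplier. Related diagram sums for deterministic matrices with small entries are studied in \cite{GJKP}.

We first remove the restriction to simple tuples. For fixed $i_0$, the array $T(i_0,\cdot)$ is built from a unit vector by two alternating operations: multiplying by $H_l$, which adds the variables $i_{S_l}$, and summing over $j_l$ against $M_{j_lj_{l+1}}$. Neither increases the Euclidean norm, so $\sum_iT(i)^2\le n$. By (\ref{repeat}) and the Cauchy--Schwarz inequality, the non-simple tuples contribute at most $k\eta n$. It remains to bound the unrestricted sum by $\eta n$.

Absorb the vectors $x_r$ into the $k$ copies of $N$. Each copy keeps norm at most $1$ and entries of modulus at most $\eta$. The summation variables form a cycle
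\[
i_0=j_0,\ j_1,\ \dots,\ j_m=i_k,\ i_{k-1},\ \dots,\ i_1,\ i_0 .
\]
The summand has one matrix entry for each edge of this cycle, together with the factors $H_l$. Choose $q$ with $\pi(q)\ge\pi(q+1)$, and put $p=\pi(q)$. Call the edge between $i_q$ and $i_{q+1}$ \emph{special}. Freeze the variable $j_p$. It suffices to bound the sum over the other variables by $\eta$.

Suppose the factors are listed in some order. Let $X_t$ be the product of the first $t$ factors, summed over those of its unfrozen variables that occur in no later factor. Then $X_0=1$, and the last $X_t$ is the sum to be bounded. At step $t$, call a variable \emph{earlier} if it occurs in an earlier factor, and \emph{later} if it occurs in a later factor. The frozen variable counts as both. We use three rules.

\emph{Rule 1.} If factor $t$ is an edge with an earlier endpoint $y$ and a later other endpoint $z$, then $\|X_t\|\le\|X_{t-1}\|$. Write the factor as $K_{yz}$ with $\|K\|\le1$. If $y$ is summed at this step, use $\|K\|\le1$ when $z$ is not earlier, and use Cauchy--Schwarz with $\sum_yK_{yz}^2\le1$ when it is. If $y$ is not summed, use $\sum_zK_{yz}^2\le1$ when $z$ is not earlier, and $|K_{yz}|\le1$ when it is.

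\emph{Rule 2.} If factor $t$ is $H_l$, and $j_l$ is both earlier and later, then $\|X_t\|\le\|X_{t-1}\|$. Each variable in $i_{S_l}$ also occurs in an edge. So these variables split into a group $y$ that is only earlier, a group $y'$ that is both, and a group $y''$ that is only later. For fixed values of all other variables,
\[
\sum_{y''}\Big(\sum_yX_{t-1}(y,y')H_l(j_l;y,y',y'')\Big)^2\le\sum_yX_{t-1}(y,y')^2
\]
by Cauchy--Schwarz. Summing over the remaining variables gives the rule.

\emph{Rule 3.} If factor $t$ is the special edge, and each of its endpoints is both earlier and later, then $\|X_t\|\le\eta\|X_{t-1}\|$. Indeed, this step multiplies $X_{t-1}$ pointwise by numbers of modulus at most $\eta$.

We now give an order in which Rule 3 applies to the special edge and Rules 1 and 2 apply to all other factors. In both cases below, each $H_l$ with $l\ne p$ is listed immediately after the first edge at $j_l$. The second edge at $j_l$ comes later, so Rule 2 applies. It also applies to $H_p$, because $j_p$ is frozen.

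\emph{Case $\pi(q)>\pi(q+1)$.} Here $1\le q\le k-2$. List $H_p$ first, and then the edges in the order
\[
j_p\to\cdots\to j_m=i_k\to\cdots\to i_0=j_0\to\cdots\to j_p .
\]
Rule 1 applies to every edge. At the special edge, $i_q$ occurs earlier in $H_p$ and later in the next edge. The variable $i_{q+1}$ occurs earlier in the preceding edge. It occurs later in $H_{\pi(q+1)}$, because $\pi(q+1)<p$. So Rule 3 applies.

\emph{Case $\pi(q)=\pi(q+1)$.} List the edges of the two arcs
\[
j_p\to\cdots\to j_m=i_k\to\cdots\to i_{q+1},\qquad j_p\to\cdots\to j_0=i_0\to\cdots\to i_q,
\]
then the special edge, and finally $H_p$. Rule 1 applies to the edges of both arcs. If $q=0$, then $p=0$ and $i_q$ is frozen. If $q+1=k$, then $p=m$ and $i_{q+1}$ is frozen. An endpoint of the special edge that is not frozen occurs earlier in its arc and later in $H_p$. So Rule 3 applies again.

In both cases the sum with $j_p$ frozen is at most $\eta$ in absolute value. Summing over the $n$ values of $j_p$ finishes the proof. \qed

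\begin{thebibliography}{99}

\bibitem{JH} H. Jaeger and H. Haas, ``Harnessing nonlinearity: Predicting chaotic systems and saving energy in wireless communication,'' \emph{Science}, vol. 304, pp. 78--80, 2004.

\bibitem{LJ} M. Luko\v{s}evi\v{c}ius and H. Jaeger, ``Reservoir computing approaches to recurrent neural network training,'' \emph{Comput. Sci. Rev.}, vol. 3, pp. 127--149, 2009.

\bibitem{RT} A. Rodan and P. Ti\v{n}o, ``Minimum complexity echo state network,'' \emph{IEEE Trans. Neural Netw.}, vol. 22, pp. 131--144, 2011.

\bibitem{DORK} J. Dong, R. Ohana, M. Rafayelyan, and F. Krzakala, ``Reservoir computing meets recurrent kernels and structured transforms,'' arXiv:2006.07310, 2020.

\bibitem{GO18} L. Grigoryeva and J.-P. Ortega, ``Echo state networks are universal,'' \emph{Neural Netw.}, vol. 108, pp. 495--508, 2018.

\bibitem{GO21} L. Gonon and J.-P. Ortega, ``Fading memory echo state networks are universal,'' \emph{Neural Netw.}, vol. 138, pp. 10--13, 2021.

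\bibitem{GGO23} L. Gonon, L. Grigoryeva, and J.-P. Ortega, ``Approximation bounds for random neural networks and reservoir systems,'' \emph{Ann. Appl. Probab.}, vol. 33, pp. 28--69, 2023.

\bibitem{LY} Z. Li and Y. Yang, ``Universality and approximation bounds for echo state networks with random weights,'' arXiv:2206.05669, 2022.

\bibitem{HHD} A. Hart, J. Hook, and J. Dawes, ``Embedding and approximation theorems for echo state networks,'' \emph{Neural Netw.}, vol. 128, pp. 234--247, 2020.

\bibitem{LFT} B. Li, R. S. Fong, and P. Ti\v{n}o, ``Simple cycle reservoirs are universal,'' \emph{J. Mach. Learn. Res.}, vol. 25, pp. 1--28, 2024.

\bibitem{GGO24} L. Gonon, L. Grigoryeva, and J.-P. Ortega, ``Infinite-dimensional reservoir computing,'' arXiv:2304.00490, 2023.

\bibitem{LLPS} M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Netw.}, vol. 6, pp. 861--867, 1993.

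\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.

\bibitem{Sch} L. Schwartz, ``Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques,'' \emph{Ann. of Math.}, vol. 48, pp. 857--929, 1947.

\bibitem{Pin} A. Pinkus, ``Approximation theory of the MLP model in neural networks,'' \emph{Acta Numer.}, vol. 8, pp. 143--195, 1999.

\bibitem{MS} J. A. Mingo and R. Speicher, ``Sharp bounds for sums associated to graphs of matrices,'' \emph{J. Funct. Anal.}, vol. 262, pp. 2272--2288, 2012.

\bibitem{GJKP} N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, ``Universality of first-order methods on random and deterministic matrices,'' arXiv:2604.11729, 2026.

\end{thebibliography}

\end{document}
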